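# The Quotient of Two Matrix Convex Mappings as a Difference of Convex Mappings: The Sharp Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the convex parts of a matrix fractional objective must be. Let $H$ and $K$ be $n\times n$ Hermitian-valued mappings, convex for the semidefinite order, with $0\preceq H\preceq I\preceq K\preceq\kappa I$, where $\kappa>1$ is fixed. We prove that $K^{-1/2}HK^{-1/2}$ is a difference of two convex mappings of norm at most $n^{\omega+o(1)}$, where $\omega=\frac2\pi\arccos\kappa^{-1/2}$. The bound is independent of the domain, and the exponent is optimal when the dimension of the domain may grow with $n$. The same exponent governs the parametric reformulation of the fractional problem. For products of bounded convex mappings, the optimal order is $\log^2n$. For finite-dimensional domains, we derive an approximate optimality condition in terms of strong subdifferentials with a bounded range of tolerances.

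**Keywords:** DC mapping; semidefinite order; fractional programming; approximate subdifferential; complex interpolation

**MSC:** 90C32; 90C26; 26B25; 47A63

## 1. Introduction

The approximate subdifferential of a difference of convex functions was computed by Martínez-Legaz and Seeger [1]. Ammar, Laghdir, Ed-dahdah and Hanine [2] extended the formula to mappings that are convex for a general ordering cone, under a regularity assumption. Their last application concerns a vector of quotients $h_i/k_i$ in the componentwise order. It rests on the fact that the parametrized objective $(h_i-v_ik_i)_i$, with $v_i\ge0$, is already a difference of two vector convex mappings.

We ask what becomes of this step in the semidefinite order. The objective is then $K^{-1/2}HK^{-1/2}$, and its parametrized form is $H-K^{1/2}VK^{1/2}$ for a constant matrix $V$. The mapping $K^{1/2}VK^{1/2}$ need not be convex, even if $V\succeq0$. *How large a convex mapping must be added to put these objectives in DC form, as the size $n$ grows?*

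In the componentwise order, the answer for bounded data does not depend on $n$. For matrices, the composition method of Hartman [3] and Veselý and Zajíček [4] adds a scalar convex function times the identity and gives the bound $O(n)$. Such a correction cannot do better (Remark 1). Dolgopolik [5] obtained a bound with a factor $n$ for smooth matrix mappings and raised the qualitative question of whether the matrix DC property survives inversion. We know of no earlier work on the optimal dependence on $n$.

We show that, for convex $H,K$ with $0\preceq H\preceq I\preceq K\preceq\kappa I$, the worst case over all domains is, for both objectives and $\|V\|\le1$,

$$n^{\omega}\ \text{ up to powers of }\log n,\qquad \omega=\frac2\pi\arccos\frac1{\sqrt\kappa}.$$

Thus, the growth is always sublinear and never bounded. For $\kappa=2$, the exponent is $1/2$. For the product of two convex mappings with values between $0$ and $I$, we obtain the exact order $\log^2n$.

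The upper bounds come from complex interpolation in a space of DC mappings. The lower bounds use three known ideas. Martingales were used to test DC properties in [6]. Conjugation by random signs appears in Mei's proof [7] of the logarithmic growth of matrix paraproducts, first shown to be sharp in [8]. Toeplitz operators with jump symbols are inverted by Wiener–Hopf factorization [9], and related power singularities produce power growth in the dimension in [10].

Section 2 fixes the notation. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats a matrix fractional programming problem, and Section 6 discusses what remains open.

## 2. Preliminaries

Let $\Omega$ be a nonempty convex subset of a real vector space $E$. We denote by $\mathbb M^n$ and $\mathbb H^n$ the complex and the Hermitian $n\times n$ matrices, by $\preceq$ the semidefinite order, and by $\|\cdot\|$ the operator norm. For $x,y\in\Omega$ and $t\in[0,1]$, put

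$$\Delta F:=tF(x)+(1-t)F(y)-F(tx+(1-t)y).$$

A mapping $F:\Omega\to\mathbb H^n$ is convex if $\Delta F\succeq0$ for all $x,y,t$. Inversion is decreasing and convex on positive definite matrices [11], so the inverse of a positive definite concave mapping is convex. Let $\mathcal C_n$ be the set of convex mappings $P:\Omega\to\mathbb H^n$ with $0\preceq P\preceq I$.

**Definition 1.** For $F:\Omega\to\mathbb M^n$, set

$$\|F\|_{dc}:=\inf\Big\{\sum_j|c_j| : F=\sum_jc_jP_j,\ c_j\in\mathbb C,\ P_j\in\mathcal C_n\Big\},$$

where the sums are finite. The mappings for which this is finite form the space $DC_n$.

Since $\sup_\Omega\|F\|\le\|F\|_{dc}$, this is a complex normed space. We will use three elementary properties.

1. If $F$ is Hermitian-valued and $\|F\|_{dc}<r$, then $F=P-M$ with $P,M\in r\,\mathcal C_n$. Indeed, take Hermitian parts and group the terms by sign.
2. If $F=P-M$, with $P,M$ convex and of norm at most $r$ on $\Omega$, then $\|F\|_{dc}\le4r$. Indeed, $P+rI$ and $M+rI$ belong to $2r\,\mathcal C_n$.
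3. If $A,B$ are constant rectangular contractions of the same shape, then $\|A^*FB\|_{dc}\le4\|F\|_{dc}$. This follows from $A^*PB=\frac14\sum_{j=0}^3i^{-j}(A+i^jB)^*P(A+i^jB)$. If $A=B$, the factor $4$ can be omitted.

By the first two properties, $\|F\|_{dc}$ is the size of the smallest DC decomposition of a Hermitian-valued $F$, within a factor $4$.

Fix $\kappa>1$ and write

$$a:=\sqrt{\kappa-1},\qquad\vartheta:=\arctan a=\arccos\kappa^{-1/2},\qquad\omega:=2\vartheta/\pi.$$

Throughout, $n\ge3$ and $\lambda:=\log n$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $\kappa$.

**Definition 2.** A pair $(H,K)$ of convex mappings from $\Omega$ to $\mathbb H^n$ is admissible if $0\preceq H\preceq I\preceq K\preceq\kappa I$. We set

$$q_n(\kappa):=\sup\|K^{-1/2}HK^{-1/2}\|_{dc},\qquad p_n(\kappa):=\sup\|K^{1/2}VK^{1/2}\|_{dc}.$$

The suprema run over all $E$ and $\Omega$, all admissible pairs, and all $V\in\mathbb H^n$ with $\|V\|\le1$.

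## 3. DC Decomposition of the Product and the Quotient

We first recall Hartman's argument [3,4] in quantitative form. Let $\mathcal U:=\{(A_1,A_2):0\preceq A_i\preceq I\}$, and give $\mathbb H^n\times\mathbb H^n$ the norm $\max_i\|A_i\|$. For $\Phi\in C^2(\mathcal U,\mathbb M^n)$, put $|\Phi|:=\max_{0\le j\le2}\sup_{\mathcal U}\|D^j\Phi\|$.

**Lemma 1.** *If $L_1,L_2\in\mathcal C_n$, then $\|\Phi(L_1,L_2)\|_{dc}\le72\,n\,|\Phi|$.*

**Proof.** Write $L=(L_1,L_2)$, $\bar L=tL(x)+(1-t)L(y)$ and $x_t=tx+(1-t)y$. Taylor's formula at $\bar L$, followed by the mean value inequality between $\bar L$ and $L(x_t)$, gives

$$\|\Delta(\Phi\circ L)\|\le|\Phi|\Big(\tfrac12t(1-t)\|L(x)-L(y)\|^2+\|\Delta L\|\Big).$$

The function $p:=\sum_i\operatorname{tr}(I+L_i)^2$ takes values in $[0,8n]$. Since $\Delta L_i\succeq0$,

$$\begin{aligned}\Delta p&=\sum_i\Big[t(1-t)\operatorname{tr}(L_i(x)-L_i(y))^2+\operatorname{tr}\big((2I+\bar L_i+L_i(x_t))\Delta L_i\big)\Big]\\&\ge t(1-t)\|L(x)-L(y)\|^2+2\|\Delta L\|.\end{aligned}$$

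Write $\Phi\circ L=F_1+iF_2$ with $F_1,F_2$ Hermitian. The two estimates show that $F_j+|\Phi|pI$ and $|\Phi|pI$ are convex. Both have norm at most $9n|\Phi|$, so property 2 applies. □

In particular, $\Phi\mapsto\Phi(L_1,L_2)$ is a bounded linear operator from $C^2(\mathcal U,\mathbb M^n)$ to $DC_n$. It preserves holomorphy and integrals, so we will not need completeness of $DC_n$.

Let $\Sigma:=\{\zeta=u+iv:|u|<\pi/2\}$.

**Lemma 2.** *Let $m\in\mathbb N$, $\ell\ge1$ and $0<u_0<\pi/2$. Let $\zeta\mapsto F_\zeta$ be holomorphic from $\Sigma$ to a complex normed space, with*

$$\|F_{iv}\|\le\ell,\qquad\|F_{u+iv}\|\le n\,e^{m|v|}\cos^{-m}u.$$

*Then, with $C$ depending only on $m$ and $u_0$,*

$$\|F_{u+iv}\|\le C\ell\,e^{v^2}(n\lambda^m)^{2|u|/\pi}\qquad(|u|\le u_0).$$

**Proof.** By symmetry, assume $u\ge0$. Put $u_1:=\pi/2-(\pi/2-u_0)/\lambda$, so that $u_0<u_1<\pi/2$. The function $e^{\zeta^2}F_\zeta$ is bounded on $0\le u\le u_1$. Its norm is at most $\ell$ on $u=0$ and at most $C\ell n\lambda^m$ on $u=u_1$. The three lines theorem, applied after composing with linear functionals of norm one, bounds it by $C\ell(n\lambda^m)^{u/u_1}$. Finally, $u/u_1-2u/\pi\le1/\lambda$ and $(n\lambda^m)^{1/\lambda}\le e^{m+1}$. □

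We apply this lemma to the family

$$R_\zeta(B):=(I-B\sin^2\zeta)^{-1},\qquad0\preceq B\preceq I,\quad\zeta\in\Sigma.$$

To see that it is well defined, put $\gamma:=\overline{\cos\zeta}/|\cos\zeta|$. We have $\cos u\le|\cos\zeta|\le\cosh v$ and $\operatorname{Re}\cos\zeta=\cos u\cosh v$. Hence both $\operatorname{Re}\gamma$ and $\operatorname{Re}(\gamma\cos^2\zeta)$ are at least $\cos^2u$. It follows that

$$|1-b\sin^2\zeta|=|(1-b)+b\cos^2\zeta|\ge\cos^2u\qquad(0\le b\le1).$$

The derivative of $R_\zeta$ with respect to $B$ is $Y\mapsto\sin^2\zeta\;R_\zeta YR_\zeta$, and $|\sin\zeta|\le e^{|v|}$. Therefore

$$\|D^jR_\zeta(B)\|\le j!\,e^{2j|v|}\cos^{-2j-2}u,\qquad j=0,1,2.\tag{1}$$

Moreover, $R_\zeta$ depends holomorphically on $\zeta$ in the $C^2$ norm. The essential point is that, on the imaginary axis, a concave mapping $B$ with $0\preceq B\preceq I$ satisfies

$$R_{iv}(B)=(I+B\sinh^2v)^{-1}\in\mathcal C_n.\tag{2}$$

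**Theorem 1.** *There is an absolute constant $C$ such that, for all $F_1,F_2\in DC_n$,*

$$\|F_1F_2\|_{dc}\le C\log^2n\;\|F_1\|_{dc}\|F_2\|_{dc}.$$

**Proof.** Let $L\in\mathcal C_n$, $B:=I-L$ and $F_\zeta:=BR_\zeta(B)$. For $v\ne0$, we have $F_{iv}=(I-R_{iv}(B))/\sinh^2v$, and $F_0=B$. By (2), $F_{iv}$ is concave with values between $0$ and $I$, so $\|F_{iv}\|_{dc}\le2$.

By (1) and Lemma 1, a constant multiple of $F_\zeta$ satisfies the assumptions of Lemma 2 with $m=6$, $\ell=1$ and $u_0=1$. Thus $\|F_\zeta\|_{dc}\le C$ on the circle $|\zeta|=1/\lambda$. Since $F_\zeta=B+\zeta^2B^2+O(\zeta^4)$, Cauchy's estimate gives $\|B^2\|_{dc}\le C\lambda^2$. As $L^2=B^2+2L-I$, we get $\|L^2\|_{dc}\le C\lambda^2$.

Now let $P_1,P_2\in\mathcal C_n$, and apply this bound in size $2n$ to

$$L:=\frac13\begin{pmatrix}P_1+P_2&P_2\\P_2&P_2\end{pmatrix}\in\mathcal C_{2n}.$$

The blocks of $L^2$ satisfy $P_1P_2=9\big((L^2)_{12}-(L^2)_{22}\big)$. Property 3 yields $\|P_1P_2\|_{dc}\le C\lambda^2$, and the theorem follows by bilinearity. □

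**Theorem 2.** *We have $q_n(\kappa)\le Cn^\omega\log^{12}n$ and $p_n(\kappa)\le Cn^\omega\log^{16}n$.*

**Proof.** Let $(H,K)$ be admissible and put $L:=(K-I)/(\kappa-1)\in\mathcal C_n$. For $s\ge0$, the mapping $B_s:=\frac{\kappa}{\kappa+s}(I-L)$ is concave with values between $0$ and $I$. Since $\sin^2\vartheta=(\kappa-1)/\kappa$,

$$(K+sI)^{-1}=(\kappa+s)^{-1}R_\vartheta(B_s).\tag{3}$$

For $s,t\ge0$, consider $F^{s,t}_\zeta:=R_\zeta(B_s)HR_\zeta(B_t)$. By (2) and two applications of Theorem 1,

$$\|F^{s,t}_{iv}\|_{dc}\le C\lambda^4.$$

By (1) and Lemma 1, applied to the pair $(L,H)$,

$$\|F^{s,t}_{u+iv}\|_{dc}\le Cn\,e^{4|v|}\cos^{-8}u.$$

Lemma 2, with $m=8$, $\ell=\lambda^4$ and $u_0=\vartheta$, now gives

$$\|F^{s,t}_\vartheta\|_{dc}\le C\lambda^4(n\lambda^8)^\omega\le Cn^\omega\lambda^{12},\tag{4}$$

uniformly in $s$ and $t$. From $K^{-1/2}=\frac1\pi\int_0^\infty(K+sI)^{-1}s^{-1/2}ds$ and (3), we obtain

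$$Q:=K^{-1/2}HK^{-1/2}=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{F^{s,t}_\vartheta\,ds\,dt}{(\kappa+s)(\kappa+t)\sqrt{st}}.$$

The scalar weight has total mass $1/\kappa$. Viewed as a function of $(L,H)\in\mathcal U$, the integral converges in $C^2$ by (1). Hence (4) proves the bound on $q_n(\kappa)$.

For the second bound, take $H=(V+I)/2$. Then $K^{1/2}VK^{1/2}=2KQK-K$ and $\|K\|_{dc}\le\kappa$. Two more applications of Theorem 1 complete the proof. □

## 4. Sharpness of the Exponent

Let $\mathbb B_n:=\{X\in\mathbb H^n:\|X\|\le1\}$. For a continuous function $f:[-1,1]\to\mathbb R$, let $d_n(f)$ be the norm $\|\cdot\|_{dc}$ of $X\mapsto f(X)$ on $\Omega=\mathbb B_n$. Substituting $X\oplus0$ and compressing shows that $d_n(f)$ is nondecreasing in $n$.

Consider a self-adjoint contraction $A$ on a Hilbert space, closed subspaces $Z_0\subset\dots\subset Z_N$, and a unit vector $w\in Z_0$. Let $\Pi_k$ be the orthogonal projection onto $Z_k$, and let $A_k:=\Pi_kA|_{Z_k}$. We set

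$$\mu_k(f):=\langle f(A_k)w,w\rangle-\langle f(A_{k-1})w,w\rangle,\qquad1\le k\le N.$$

**Lemma 3.** *If $p$ is a real polynomial of degree at most $r$ and $n\ge(N+1)(r+1)$, then*

$$d_n(f)\ge\sum_{k=1}^N|\mu_k(f)|-4N\max_{[-1,1]}|f-p|.$$

**Proof.** Suppose first that the whole space is $Z_N=\mathbb C^{n'}$ with $n'\le n$. Put

$$J_k:=\Pi_k-\Pi_{k-1},\qquad S_k:=I-2J_k,\qquad Y_k:=\Pi_kA\Pi_k+\sum_{j>k}J_jAJ_j.$$

Then $Y_k\in\mathbb B_{n'}$ and $Y_{k-1}=\frac12(Y_k+S_kY_kS_k)$. The commuting reflections $S_k$ generate a finite group $\Gamma$ which fixes $w$. For $F:\mathbb B_{n'}\to\mathbb M^{n'}$, define

$$\bar F(Y):=\frac1{|\Gamma|}\sum_{U\in\Gamma}\langle F(UYU)w,w\rangle.$$

If $P\in\mathcal C_{n'}$, then $\bar P$ is convex and $\Gamma$-invariant, with values in $[0,1]$. Therefore

$$0\le\bar P(Y_0)\le\dots\le\bar P(Y_N)\le1.$$

By Definition 1, every $F$ thus satisfies $\sum_k|\bar F(Y_k)-\bar F(Y_{k-1})|\le\|F\|_{dc}$. For $F(X)=f(X)$, we have $\bar F(Y_k)=\langle f(A_k)w,w\rangle$. Hence $\sum_k|\mu_k(f)|\le d_{n'}(f)\le d_n(f)$.

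In general, consider the increasing subspaces

$$W_k:=\operatorname{span}\{A_j^iw:0\le j\le k,\ 0\le i\le r\}\subset Z_k.$$

They contain $w$, and $\dim W_N\le n$. Let $A_k'$ be the compression of $A$, equivalently of $A_k$, to $W_k$. Induction on $i$ gives $(A_k')^iw=A_k^iw$ for $i\le r$. Thus $p(A'_k)w=p(A_k)w$, and replacing the chain $(Z_k)$ by $(W_k)$ changes each $\mu_k(f)$ by at most $4\max|f-p|$. The first case applies to the new chain. □

We now choose a chain for which the increments are explicit. On $L^2(\mathbb T)$, with normalized measure and variable $z=e^{i\theta}$, let $A$ be multiplication by $\sigma:=\operatorname{sign}(\sin\theta)$. Take

$$Z_k:=\overline{\operatorname{span}}\{z^j:j\ge-k\},\qquad w:=N^{-1/2}\sum_{j=0}^{N-1}z^{2j}.$$

For $b>0$, put $f_b(t):=(1+b^2t^2)^{-1}$, $\beta:=\frac1\pi\arctan b\in(0,\frac12)$, and

$$g(z):=\Big(\frac{1+z}{1-z}\Big)^\beta=\sum_{j\ge0}c_jz^j.$$

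**Lemma 4.** *For this chain and $1\le k\le N$,*

$$(-1)^k\mu_k(f_b)=\frac1{N\sqrt{1+b^2}}\Big(\sum_{j=0}^{N-1}c_{k+2j}\Big)^2\ge\frac{4\beta^4}{9\sqrt{1+b^2}}\,N^{2\beta-1}.\tag{5}$$

**Proof.** Put $\rho:=\sqrt{1+b^2}$. Since $\beta<1/2$, both $g$ and $1/g$ belong to the Hardy space $Z_0$. On the circle, $(1+z)/(1-z)=i\cot(\theta/2)$, so

$$1+ib\sigma=\rho\,e^{i\pi\beta\sigma}=\rho\,g/\bar g.$$

The Fourier spectrum of $\bar gw$ is bounded above, so $\Pi_k(\bar gw)$ is a trigonometric polynomial. Hence $h:=\rho^{-1}g^{-1}\Pi_k(\bar gw)$ belongs to $Z_k$, and

$$(1+ib\sigma)h=w-\bar g^{-1}(I-\Pi_k)(\bar gw).$$

The last term lies in $L^2$, because the other two do. It is a product of $L^2$ functions with spectra in $(-\infty,0]$ and $(-\infty,-k-1]$, so it is orthogonal to $Z_k$. Thus $(I+ibA_k)h=w$, and

$$\langle(I+ibA_k)^{-1}w,w\rangle=\rho^{-1}\langle\Pi_k(\bar gw),\bar g^{-1}w\rangle.\tag{6}$$

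The Fourier coefficient of $\bar gw$ at $-k$ is the real number $N^{-1/2}\sum_{j<N}c_{k+2j}$. Since $1/g(z)=g(-z)$, that of $\bar g^{-1}w$ is $(-1)^k$ times the same number. Subtract (6) at $k-1$ from (6) at $k$ and take real parts. As $f_b(t)=\operatorname{Re}(1+ibt)^{-1}$, this proves the equality in (5).

For the inequality, put $e_j:=jc_j$. The equation $(1-z^2)g'=2\beta g$ gives

$$e_1=2\beta,\qquad e_2=4\beta^2,\qquad e_{j+1}=e_{j-1}+2\beta e_j/j.$$

Since $(j+2)^\beta-j^\beta\le2\beta j^{\beta-1}$, induction yields $e_j\ge2\beta^2(j+1)^\beta$. Hence $c_j\ge2\beta^2j^{\beta-1}$ for $j\ge1$. The $N$ indices in (5) are at most $3N$, so the sum is at least $\frac23\beta^2N^\beta$. □

**Theorem 3.** *We have*

$$q_n(\kappa)\ge d_n(f_a)\ge\frac{c\,n^\omega}{\log n},\qquad p_n(\kappa)\ge\frac{c\,n^\omega}{\log^{5/2}n},\qquad d_n(t^4)\ge c\log^2n.$$

**Proof.** The quantities to be estimated are all at least $1$, so it suffices to treat large $n$. The mapping $X\mapsto X^2$ on $\mathbb B_n$ belongs to $\mathcal C_n$, since its defect $\Delta$ is $t(1-t)(X-Y)^2$. Thus $H=I$ and $K(X)=I+a^2X^2$ form an admissible pair, and $q_n(\kappa)\ge d_n(f_a)$.

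*The quotient.* By Bernstein's theorem [12, Theorem 8.2], a function analytic near $[-1,1]$ is approximated there within $1/n$ by a polynomial of degree $r\le C\lambda$. Apply Lemma 3 with $N:=\lfloor n/(r+1)\rfloor-1\ge cn/\lambda$. For $b=a$, we have $2\beta=\omega$. Summing (5) gives

$$d_n(f_a)\ge cN^\omega-4\ge c\,n^\omega/\lambda.$$

*The parametrized objective.* Let $f(t):=\sqrt{1+a^2t^2}$, and choose $r$ and $N$ in the same way for $f$. The substitution $b=a\sin\phi$ verifies the identity

$$f(t)=1+\frac2\pi\int_0^a(1-f_b(t))\frac{\sqrt{a^2-b^2}}{b^2}\,db.$$

Consequently,

$$(-1)^{k+1}\mu_k(f)=\frac2\pi\int_0^a(-1)^k\mu_k(f_b)\frac{\sqrt{a^2-b^2}}{b^2}\,db,$$

and the integrand is nonnegative by (5). Keep only the interval $a-a/(2\lambda)\le b\le a$. There $\beta\ge c$ and $N^{2\beta}\ge cN^\omega$, while the weight has integral at least $c\lambda^{-3/2}$. Lemma 3 gives

$$d_n(f)\ge cN^\omega\lambda^{-3/2}-4\ge c\,n^\omega\lambda^{-5/2}.$$

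Now let $m:=\lfloor n/2\rfloor$ and $\Omega:=\mathbb B_m$, and take

$$K(X):=(I_m+a^2X^2)\oplus I_{n-m},\qquad V:=\frac12\begin{pmatrix}I_m&I_m\\I_m&I_m\end{pmatrix},$$

with a zero row and column added to $V$ if $n$ is odd. An off-diagonal block of $K^{1/2}VK^{1/2}$ equals $\frac12f(X)$. By property 3, $p_n(\kappa)\ge d_m(f)/8$, which proves the second bound.

*The product.* We compare the coefficients of $b^4$ in the equality in (5). Since $g=\exp(2\beta\operatorname{artanh}z)$, for even $j\ge2$ we have $c_j=\beta^2\gamma_j+O(\beta^4)$, where

$$\gamma_j=\frac4j\Big(1+\frac13+\dots+\frac1{j-1}\Big)\ge\frac{2\log j}{j}.$$

Also, $\beta=b/\pi+O(b^3)$ and $f_b(t)=1-b^2t^2+b^4t^4+O(b^6)$. For even $k\le N$ and large $N$, it follows that

$$\mu_k(t^4)=\frac1{\pi^4N}\Big(\sum_{j=0}^{N-1}\gamma_{k+2j}\Big)^2\ge\frac{c\log^2N}{N}.$$

For the last inequality, keep the terms with $j\ge N/2$, whose indices lie between $N$ and $3N$. Sum over even $k$ and apply Lemma 3 with $p(t)=t^4$, $r=4$ and $N=\lfloor n/5\rfloor-1$. □

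Since $X^4$ is the square of an element of $\mathcal C_n$, Theorems 1–3 answer the question of the Introduction.

**Corollary 1.** *For every $\kappa>1$,*

$$\lim_{n\to\infty}\frac{\log q_n(\kappa)}{\log n}=\lim_{n\to\infty}\frac{\log p_n(\kappa)}{\log n}=\frac2\pi\arccos\frac1{\sqrt\kappa}.$$

*The best constant in Theorem 1, taken over all domains, has the exact order $\log^2n$.*

In infinite dimensions, the DC property is lost even locally.

**Corollary 2.** *On the bounded self-adjoint operators on $\ell_2$, with their usual order, neither $X\mapsto(I+X^2)^{-1}$ nor $X\mapsto X^4$ is, in any neighborhood of $0$, a difference of two convex mappings continuous at $0$.*

**Proof.** Otherwise, both convex parts would have norm at most some $r$ on a ball of radius $\rho>0$. Substitute $X=\rho(Y\oplus0)$ with $Y\in\mathbb B_n$, and compress to the first $n$ coordinates. Property 2 gives $d_n(f_\rho)\le4r$ or $\rho^4d_n(t^4)\le4r$ for all $n$. This contradicts Theorem 3 with $\kappa=1+\rho^2$. □

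**Remark 1.** Scalar corrections cannot give Theorem 2. Suppose that $f_a(X)+p(X)I$ is convex on $\mathbb B_n$, with $0\le p\le r$. Let $X_k$ be diagonal, with independent random signs in its first $k$ places and zeros elsewhere. The $(k,k)$ entry of the convexity inequality gives $\mathbb Ep(X_k)-\mathbb Ep(X_{k-1})\ge1-1/\kappa$. Hence $r\ge(1-1/\kappa)n$.

**Remark 2.** The exponent is the same for the quotient $\frac12(HK^{-1}+K^{-1}H)$. The upper bound follows from Theorems 1 and 2, and the lower bound from the example with $H=I$.

## 5. Application to a Matrix Fractional Programming Problem

In this section, $E$ is finite-dimensional and $\Omega$ is open. Let $(H,K)$ be admissible and $\emptyset\ne D\subset\Omega$. Consider

$$(\mathcal Q)\qquad\min_{x\in D}\ Q(x):=K(x)^{-1/2}H(x)K(x)^{-1/2}.$$

As in [2], a point $\tilde x\in D$ is an $\epsilon$-minimizer if $Q(\tilde x)-\epsilon\preceq Q(x)$ for all $x\in D$. For $F:\Omega\to\mathbb H^n$ and $\eta\succeq0$, the strong $\eta$-subdifferential is

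$$\partial^s_\eta F(\tilde x):=\{T\in L(E,\mathbb H^n):T(x-\tilde x)-\eta\preceq F(x)-F(\tilde x),\ \forall x\in\Omega\}.$$

For $F+\delta^v_D$, where $\delta_D^v$ is the vector indicator of $D$, the inequality is required only on $D$.

Fix $\tilde x\in D$ and $0\preceq\epsilon\preceq I$, and put

$$V:=Q(\tilde x)-\epsilon,\qquad\bar\epsilon:=K(\tilde x)^{1/2}\epsilon K(\tilde x)^{1/2}.$$

Then $\|V\|\le1$. By Theorem 2 and property 1,

$$H-K^{1/2}VK^{1/2}=P-M,\qquad P,M\in r\,\mathcal C_n,\qquad r=Cn^\omega\log^{16}n.\tag{7}$$

The next criterion follows the tangent argument behind Hiriart-Urruty's optimality condition [13]. The bound on the tolerances is supplied by (7) and does not depend on $\dim E$.

**Proposition 1.** *Assume that $2y-\tilde x\in\Omega$ for every $y\in D$. Then $\tilde x$ is an $\epsilon$-minimizer of $(\mathcal Q)$ if and only if*

$$\partial^s_\eta M(\tilde x)\subset\partial^s_{\eta+\bar\epsilon}(P+\delta^v_D)(\tilde x)\qquad\text{for all }0\preceq\eta\preceq2rI.\tag{8}$$

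**Proof.** By congruence, $Q(y)\succeq V$ if and only if $(P-M)(y)\succeq0$. Moreover, $(P-M)(\tilde x)=\bar\epsilon$. Hence $\tilde x$ is an $\epsilon$-minimizer if and only if

$$M(y)-M(\tilde x)\preceq P(y)-P(\tilde x)+\bar\epsilon,\qquad\forall y\in D.\tag{9}$$

This inequality implies (8) by the definition of the subdifferentials.

Conversely, assume (8) and fix $y\in D$. The functions $\langle M(\cdot)\xi,\xi\rangle$ are convex, so $M$ is locally Lipschitz and differentiable almost everywhere. Each derivative is a strong subgradient, and a limit of derivatives at points tending to $y$ gives some $T\in\partial^s_0M(y)$. Put

$$\eta:=M(\tilde x)-M(y)-T(\tilde x-y).$$

The subgradient inequalities at $\tilde x$ and $2y-\tilde x$ show that

$$0\preceq\eta\preceq M(\tilde x)+M(2y-\tilde x)-2M(y)\preceq2rI.$$

Furthermore, $T\in\partial^s_\eta M(\tilde x)$. By (8),

$$P(y)-P(\tilde x)+\bar\epsilon\succeq T(y-\tilde x)-\eta=M(y)-M(\tilde x),$$

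which is (9). □

## 6. Conclusions and Discussion

In the componentwise order, a fractional problem can be put in DC form at a cost independent of the number of objectives. In the semidefinite order, for admissible data, the worst-case cost is $n^{\omega+o(1)}$ with $\omega=\frac2\pi\arccos\kappa^{-1/2}$. This holds both for the quotient and for its parametrized form. Products cost exactly $\log^2n$, up to constants.

Two points remain open. We have not determined the logarithmic factors in $q_n(\kappa)$ and $p_n(\kappa)$. Also, the examples of Section 4 have domains of dimension of order $n^2$, so they say nothing about the growth in $n$ when the number of decision variables is fixed.
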